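\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Almost Polynomial Time Is Optimal under Randomized ETH:\\
Properly Learning Capped Poisson Binomials\\ and Five-Valued Sums of Logarithmic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
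\maketitle

\begin{abstract}
We give tight conditional lower bounds for properly learning short sums of independent random variables. Diakonikolas, Kane and Stewart showed that a Poisson binomial distribution (PBD) can be properly learned to total variation distance $\eps$ in time $(1/\eps)^{O(\log\log(1/\eps))}$. Their bound is superpolynomial already for $O(\log(1/\eps))$ summands. Assuming the randomized Exponential Time Hypothesis, we prove that with this many summands the complexity of proper learning is $(1/\eps)^{\Theta(\log\log(1/\eps))}$ for two neighboring families. The first consists of the PBDs whose parameters come in triples of sum at most one. The second consists of the sums of independent $\{0,\dots,k-1\}$-valued variables, for any fixed $k\ge5$.

The learner may draw as many samples as its running time permits, and for the second family its hypothesis may list any number of summands. The same tight bound holds for testing membership in either family. We claim no lower bound for unconstrained PBDs.

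If the roots of the generating function were known, fitting either model would take only $\poly(1/\eps)$ steps. Our reduction therefore hides the solution in a cluster of roots that sampling cannot resolve. It encodes a satisfiability instance of size $\Theta(n\log n)$ in the low-order moments of $n$ such roots, and it fixes the higher moments so that samples can be simulated without knowing the solution.
\end{abstract}

\section{Introduction}

A Poisson binomial distribution (PBD) is the law of a sum of independent Bernoulli variables. Allowing each summand to take values in $\{0,\dots,k-1\}$ gives a sum of independent integer random variables, or $k$-SIIRV. Density estimation for these families is well understood: for fixed $k$, both the sample size and the running time are $\widetilde O(1/\eps^2)$ \cite{DDS12,DDOST13,DKS16b}.

Less is known when the estimate must itself belong to the family. Diakonikolas, Kane and Stewart \cite{DKS16a} gave such a \emph{proper} learner for PBDs with the unusual running time $(1/\eps)^{O(\log\log(1/\eps))}$. They reduce to $O(\log(1/\eps))$ unknown parameters, and then fit these by solving polynomial systems. They conjecture that polynomial time is possible, single out the case of $O(\log(1/\eps))$ summands as unresolved, and propose SIIRVs as a next target.

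We ask whether the $\log\log(1/\eps)$ in the exponent is an artifact of using a general-purpose solver. For two families next to PBDs we show that, under a standard hypothesis, it is the true cost of the problem.

\medskip
\noindent{\bf Proper Learning and Testing.}
A \emph{proper learner} for a family $\cC$ receives $\eps>0$ and independent samples from an unknown $\p\in\cC$. With probability at least $9/10$, it must output rational parameters of some $\q\in\cC$ with $\dtv(\p,\q)\le\eps$. A \emph{tester} receives samples from an arbitrary $\p$ on the same domain. With probability at least $9/10$, it must accept if $\p\in\cC$, and reject if $\p$ is at distance more than $\eps$ from every member of $\cC$. Each sample costs at least one step.

\medskip
\noindent{\bf Discussion.}
With $n=O(\log(1/\eps))$ summands, time $2^{O(n)}$ is polynomial in $1/\eps$. NP-hardness of fitting therefore says nothing in this regime, and neither does a $2^{\Omega(n)}$ lower bound. To match the algorithm we need a bound of $2^{\Omega(n\log n)}$, at an accuracy no finer than $2^{-O(n)}$.

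\subsection{Preliminaries.}
Logarithms are binary, and $0^0=1$. For a polynomial $F$, we write $\|F\|$ for the $\ell_1$ norm of its coefficients; this norm is submultiplicative. Roots are counted with multiplicity. We have $\dtv(\p,\q)=\frac12\|\p-\q\|_1$.

\smallskip
\noindent{\bf The Two Families.}
Let $\cS_{n,k}$ be the set of $k$-SIIRVs with $n$ summands. Let $\cT_n$ be the set of PBDs with $3n$ parameters that can be ordered so that
\[
p_{3i-2}+p_{3i-1}+p_{3i}\le1\qquad(1\le i\le n).
\]
We call these \emph{capped} PBDs. A proper learner for $\cT_n$ outputs the parameters in such an order.

\smallskip
\noindent{\bf The Hypothesis.}
The randomized Exponential Time Hypothesis (rETH) is the bounded-error form of the hypothesis of \cite{IP01}. It asserts that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\delta m})$. A \emph{sparse system of size $N$} is a pair $A\in\{0,1\}^{N\times N}$, $v\in\{0,1\}^N$, where $A$ has at most three ones in each row and column. It is \emph{solvable} if $Ax=v$ over the integers for some $x\in\{0,1\}^N$. The following standard fact is derived in Appendix~\ref{ap:standard}.

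\begin{fact}\label{fact:eth}
Under rETH there is $\gamma_0>0$ such that no bounded-error algorithm decides solvability of sparse systems in time $O(2^{\gamma_0N})$.
\end{fact}

\noindent{\bf Newton's Identities.}
Power sums $\sigma_j$ and elementary symmetric functions $e_j$ determine each other through $e_0=1$ and $je_j=\sum_{i=1}^j(-1)^{i-1}e_{j-i}\sigma_i$. Suppose that two sequences $\sigma,\tilde\sigma$ are bounded in modulus by $L\ge1$ and differ by at most $\eta$ in each entry. Induction on $j$ gives
\begin{equation}\label{eq:newton}
|e_j|\le L^j,\qquad |e_j-\tilde e_j|\le jL^{j-1}\eta .
\end{equation}

\subsection{Our Results and Comparison to Prior Work.}
Our main result is the following lower bound.

\begin{theorem}[Lower Bound for Proper Learning]\label{thm:main}
Assume rETH. There are constants $C\ge1$ and $\gamma>0$ with the following property. Let $\cC_n=\cT_n$, or let $\cC_n=\cS_{n,k}$ for a fixed $k\ge5$. No algorithm properly learns $\cC_n$ to accuracy $\eps=2^{-Cn}$, for all $n$, in time $O(n^{\gamma n})$. The same holds for testing $\cC_n$. For $\cS_{n,k}$, the learning bound holds even if the hypothesis may be an explicit list of any number of independent $\{0,\dots,k-1\}$-valued summands.
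\end{theorem}

The fitting method of \cite{DKS16a} matches this bound. We record what it gives, with no claim of novelty.

\begin{proposition}[Upper Bound]\label{prop:upper}
For fixed $k$, the families $\cT_n$ and $\cS_{n,k}$ can be properly learned, and tested, with $O(n/\eps^2)$ samples in time $\widetilde O(n/\eps^2)+(2n)^{O(n)}\,\mathrm{polylog}(1/\eps)$.
\end{proposition}

At $\eps=2^{-Cn}$ we have $n^{\gamma n}=(1/\eps)^{\Omega(\log\log(1/\eps))}$, so the two statements combine as follows.

\begin{corollary}[Almost Polynomial Time Is Optimal]\label{cor:tight}
Assume rETH and fix $k\ge5$. In the worst case over $n\le\log(1/\eps)$, the time complexity of properly learning $\cT_n$ or $\cS_{n,k}$ is $(1/\eps)^{\Theta(\log\log(1/\eps))}$, and so is that of testing. The upper bound uses $\widetilde O(1/\eps^2)$ samples.
\end{corollary}

In this range the empirical distribution is an accurate non-proper hypothesis after $\widetilde O(1/\eps^2)$ steps. Corollary~\ref{cor:tight} thus determines the cost of properness up to the constant in the exponent. We know of no earlier superpolynomial lower bound for sums of logarithmically many variables of constant support. The $(1/\eps)^{\Omega(k\log(1/\eps))}$ bound on cover size in \cite{DKS16b} applies only to algorithms that enumerate a cover, and Proposition~\ref{prop:upper} is already faster than that.

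The theorem limits improvements to \cite{DKS16a} in two directions. Their fitting step confines each Bernoulli parameter to an interval. Once a constraint may involve three parameters, as in $\cT_n$, their running time is optimal. Also, their conjecture of polynomial time does not extend to $5$-SIIRVs under rETH, even in the special case that they single out.

\medskip
\noindent{\bf Remark.}
Theorem~\ref{thm:main} does not contradict the conjecture for unconstrained PBDs. A learner for that family may return parameters that violate the caps.

\subsection{Techniques.}
In both families a distribution corresponds to a polynomial of degree $O(n)$. Membership means that its roots can be split into small groups, each satisfying some inequalities. Given the roots, dynamic programming over subsets finds such a splitting in $2^{O(n)}$ steps. A hard instance must therefore keep some roots from the learner.

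Each of our groups has two \emph{visible} entries, which encode numbers $\alpha$ and $\beta$, and one \emph{hidden} root, which encodes a number $h$. The inequalities say roughly that $h\ge\alpha+\beta$. We fix the sum of all the roots so that every inequality is nearly tight. The hidden roots lie in one tiny cluster, and accuracy $2^{-\Theta(n)}$ constrains only their first few power sums. The learner must then match the $\alpha$'s with the $\beta$'s so that the sums $\alpha+\beta$ have prescribed moments.

We show that this matching problem can express $\Theta(n\log n)$ Boolean equations. The part of the $(j+2)$-nd power sum that depends on the matching is, to leading order, proportional to an integer $\sum_t W_ty_t^j$, where only the $W_t$ depend on the matching. We choose the integers $y_t$ so that, modulo each of many primes, the relevant ones fall into only $d$ residue classes. Then $d$ moments reveal the total of $W_t$ over each class, modulo that prime. The Chinese remainder theorem lets us program these totals separately for every prime.

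The reduction must also supply samples, and the distribution depends on the unknown solution. This is delicate because a learner with time $n^{\gamma n}$ can detect changes far below $\eps$. We make the true solution satisfy twice as many moment equations as soundness needs. We then add a few hidden roots that can move just enough to cancel the remaining error in many more moments, but not enough to repair a wrong matching. This determines the distribution, independently of the solution, to within $2^{-\omega(n\log n)}$.

\subsection{Related Work.}
Bausch and Cubitt \cite{BC16} proved that it is NP-hard to decide whether an explicitly given distribution is a nontrivial sum of two independent variables; their summands have unbounded support. Gouri\'eroux and Lu \cite{GL26} study sums of $\{0,1,2\}$-valued variables through the location of the roots. Sample-efficient testers for SIIRVs appear in \cite{CDS18}.

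Several ingredients of our proof have precedents. Forcing equalities by a tight total is familiar from numerical three-dimensional matching \cite{GJ79}. Subset sum with moment constraints was shown NP-hard in \cite{GGG18}. Lower bounds of the form $2^{\Omega(n\log n)}$ were developed in \cite{LMS18,Soc16,CFG17}. From this line we take two ideas: letting one entry of a permutation carry $\Theta(\log n)$ bits, and passing from arbitrary maps to permutations by guessing a histogram \cite{CFG17}. Simulating a proper learner and checking its output goes back to \cite{PV88}.

\subsection{Organization.}
Section~\ref{sec:construction} constructs the hard distributions. Section~\ref{sec:lower} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:concl} lists open problems. The appendix contains the remaining proofs.

\section{Main Construction}\label{sec:construction}

Throughout this section $\ell$ is a sufficiently large integer, and
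\[
B=2^\ell,\qquad d=B^2,\qquad K=B^4,\qquad w=C_0B^8,\qquad N=B^{10}.
\]
Here $C_0$ is a positive integer constant, fixed in Lemma~\ref{lem:moments}. Implied constants are absolute, except that running times may carry a factor depending on $k$. We prove the following unconditional statement.

\begin{theorem}\label{thm:gap}
There is an integer constant $C\ge1$ such that the following holds for each family $\cC_n$ in Theorem~\ref{thm:main}. Given a sparse system of size $N$, one can compute in time $2^{O(N/\log N)}$ an integer $n=\Theta(N/\log N)$ and a list of distributions, with rational probabilities of $\poly(N)$ bits, such that for $\eps=2^{-Cn}$:
\begin{enumerate}
\item[(i)] If the system is solvable, some listed distribution is within total variation distance $2^{-2N}$ of a member of $\cC_n$.
\item[(ii)] Otherwise, every listed distribution is at total variation distance more than $2\eps$ from every member of $\cC_n$. When $\cC_n=\cS_{n,k}$, this extends to every member of $\bigcup_{n'}\cS_{n',k}$.
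\end{enumerate}
\end{theorem}

The proof passes from sparse systems to integer moments, then to real power sums, then to polynomials, and finally to distributions.

\subsection{Matchings with Prescribed Moments.}
A \emph{moment instance} has $T$ blocks. Block $t$ consists of an integer $y_t\in[0,2^d]$ and integers $a_{t,i},b_{t,i}\in[0,2^w]$ for $1\le i\le B$. The instance also has integer targets $s_0,\dots,s_{2d-1}\in[0,2^w]$. A \emph{matching} $\pi$ is a choice of a permutation $\pi_t$ of $\{1,\dots,B\}$ for each block. Its moments are
\[
M_j(\pi)=\sum_{t=1}^T y_t^{\,j}\sum_{i=1}^B a_{t,i}\,b_{t,\pi_t(i)} .
\]
The instance is \emph{fully solvable} if some $\pi$ has $M_j(\pi)=s_j$ for all $0\le j<2d$. It is \emph{half solvable} if some $\pi$ has $M_j(\pi)=s_j$ for all $0\le j<d$.

\begin{lemma}\label{lem:moments}
Given a sparse system of size $N$, one can compute in time $2^{O(N/\ell)}$ a list of moment instances, all with the same number $T=\Theta(N/(B\ell))$ of blocks, with the following properties. If the system is solvable, some instance is fully solvable. If some instance is half solvable, the system is solvable.
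\end{lemma}

\begin{proof}
We first treat a variant in which each position $(t,i)$ holds a freely chosen symbol $\omega_{t,i}\in\{0,\dots,B-1\}$. In this variant $b_{t,\pi_t(i)}$ is replaced by $\phi_t(\omega_{t,i})$, for a table $\phi_t$ that we design.

\smallskip
\noindent\emph{Partitioning the matrix.}
Say that two columns conflict if they have a one in the same row. Color the columns greedily with $7$ colors so that conflicting columns get different colors. Cut each color into \emph{groups} of $B\ell$ columns, allowing one smaller group per color. There are $\Theta(N/(B\ell))$ groups.

Next, say that two rows conflict if both have a one in the same group. A row has at most $9B\ell$ conflicts. Color the rows greedily, and cut each color into \emph{classes} of $d\ell$ rows in the same manner. There are at most $N/(d\ell)+9B\ell+1=O(B^8/\ell)$ classes. By construction, the submatrix formed by a class and a group contains at most one nonzero entry. If it contains one, we say that they \emph{meet}. A group meets at most $3B\ell$ classes.

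Each group $t$ will be a block. Label its columns by distinct pairs $(i,q)$ with $1\le i\le B$ and $0\le q<\ell$, and read the variable of column $(i,q)$ from bit $q$ of $\omega_{t,i}$. Thus the symbols encode a vector $x\in\{0,1\}^N$, and every $x$ has an encoding.

Label the rows of each class $c$ by distinct pairs $(u,r)$ with $0\le u<d$ and $0\le r<\ell$. For $f\in\{0,1,2,3\}^N$ put
\[
[f]_{c,u}=\sum_{r}4^r f_{(c,u,r)}\in[0,B^2),
\]
where unused labels contribute zero. These numbers determine $f$.

\smallskip
\noindent\emph{Encoding the equations as congruences.}
Give the classes distinct primes $p_c\in(N,2N]$. There are $\Omega(N/\log N)$ such primes, which is enough. Their product $\Pi=\prod_cp_c$ is $2^{O(B^8)}$.

For each group $t$, choose the least nonnegative integers $y_t$, $a'_{t,i}$ and $\phi_t(\omega)$ that satisfy the following conditions. If $t$ does not meet $c$, then $a'_{t,i}\equiv0\pmod{p_c}$ for all $i$. If they meet in row $(u,r)$ and column $(i,q)$, then modulo $p_c$,
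\[
y_t\equiv u,\qquad a'_{t,i}\equiv4^r,\qquad a'_{t,i'}\equiv0\ \ (i'\ne i),\qquad \phi_t(\omega)\equiv\text{bit $q$ of }\omega .
\]
By the Chinese remainder theorem these integers exist, with $a'_{t,i},\phi_t(\omega)<\Pi$ and $y_t<(2N)^{3B\ell}\le2^d$. For every $j\ge0$ and every class $c$,
\[
W_j:=\sum_{\text{groups }t}y_t^{\,j}\sum_ia'_{t,i}\,\phi_t(\omega_{t,i})\ \equiv\ \sum_{u=0}^{d-1}[Ax]_{c,u}\,u^j\pmod{p_c}.
\]
Let $s'_j\in[0,\Pi)$ be congruent to $\sum_u[v]_{c,u}u^j$ modulo each $p_c$. If $Ax=v$, then $W_j\equiv s'_j\pmod\Pi$ for all $j$. Conversely, these congruences for $j<d$ imply $Ax=v$. Indeed, the Vandermonde matrix on $0,\dots,d-1$ is invertible modulo $p_c$, and $p_c>B^2$.

\smallskip
\noindent\emph{Turning congruences into equalities.}
Let $\Lambda=(2d-1)!$, which is coprime to $\Pi$, and set $a_{t,i}=\Lambda a'_{t,i}$. Suppose that $Ax=v$, and consider the linear system
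\[
\sum_{z=0}^{2d-1}H_z\,z^j=\Lambda\cdot\frac{s'_j-W_j}{\Pi}\qquad(0\le j<2d).
\]
The entries of the inverse matrix are the coefficients of the Lagrange polynomials on $0,\dots,2d-1$. Their denominators $z!\,(2d-1-z)!$ divide $\Lambda$, and their numerators are $2^{O(d\log d)}$. Also $0\le W_j\le N\Pi^22^{2d^2}$. So the $H_z$ are integers, and $|H_z|<H$ for a computable integer $H=2^{O(B^8)}$ that does not depend on the symbols.

Choose $m=O(B^7/\ell)$ with $B^{Bm}\ge2H$. For each $0\le z<2d$ and $0\le e<m$, add a block with
\[
y_t=z,\qquad a_{t,i}=\Pi B^{eB+i-1},\qquad\phi_t(\omega)=\omega .
\]
The blocks for a given $z$ contribute $\Pi H'_zz^j$ to the $j$-th moment. Here $H'_z$ is the number whose base-$B$ digits are their symbols, so it can be any integer in $[0,B^{Bm})$. We have added $2dm=O(N/(B\ell))$ blocks. Define
\[
s_j=\Lambda s'_j+\Pi H\sum_{z=0}^{2d-1}z^j .
\]
If $Ax=v$, the choice $H'_z=H+H_z$ meets all $2d$ targets. If any choice of symbols meets the first $d$ targets, then reduction modulo $\Pi$ gives $W_j\equiv s'_j$ for $j<d$, and so $Ax=v$. All of $a_{t,i}$, $\phi_t(\omega)$ and $s_j$ are at most $2^{O(B^8)}$. This fixes $C_0$.

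\smallskip
\noindent\emph{Passing to permutations.}
For each block, enumerate the multiset of its $B$ symbols, and let $b_{t,1},\dots,b_{t,B}$ be the values of $\phi_t$ on this multiset. There are at most $\binom{2B-1}{B}^T\le4^{BT}=2^{O(N/\ell)}$ combinations. Every choice of symbols arises from a matching in one of the resulting instances, and every matching gives a choice of symbols.
\end{proof}

\subsection{Fixing the Higher Power Sums.}
Fix one instance from the list. Put
\[
T'=T+K,\qquad n=T'B,\qquad \rho=2^{-4w/d},\qquad\theta=2^{-9w},\qquad\tau=2^{-23w}.
\]
Then $n=\Theta(B^{10}/\ell)$. We will use repeatedly that $\log n$, $d^2$ and $K\log K$ are $o(w)$, and that $Bw=o(n)$.

For $t\le T$, define
\[
\alpha_{t,i}=\rho y_t+\theta a_{t,i},\qquad\beta_{t,i}=\theta b_{t,i}.
\]
Add $K$ \emph{correction blocks}, with $\alpha_{T+u,i}=u/(2K)$ and $\beta_{T+u,i}=0$ for $1\le u\le K$. Extend matchings to all $T'$ blocks; the new permutations have no effect. Let
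\[
g_{t,i}(\pi)=\alpha_{t,i}+\beta_{t,\pi_t(i)}\in[0,1/2].
\]

\begin{lemma}\label{lem:real}
In time $\poly(N)$ one can compute rationals $\sigma_1,\dots,\sigma_K\in[-n,n]$, with $\sigma_1=\sum_{t,i}(\alpha_{t,i}+\beta_{t,i})$, such that:
\begin{enumerate}
\item[(i)] If the instance is fully solvable, there are $\pi$ and $h\in[0,1]^n$ with $\|h-g(\pi)\|_\infty\le\tau$ and $\sum_{t,i}h_{t,i}^j=\sigma_j$ for all $1\le j\le K$.
\item[(ii)] If some $\pi$ and $h\in\R^n$ satisfy $\|h-g(\pi)\|_\infty\le n^2\tau$ and $|\sum_{t,i}h_{t,i}^j-\sigma_j|\le\tau$ for all $1\le j\le d+1$, then the instance is half solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\le T$ and $2\le j\le K$, expand $g_{t,i}(\pi)^j$ to second order about $\rho y_t$. The increment $\theta(a_{t,i}+b_{t,\pi_t(i)})$ is at most $2^{1-8w}$, so the remainder is $O(K^32^{-24w})$. After summing over a block, the only term of the expansion that depends on $\pi$ is the cross term $a_{t,i}b_{t,\pi_t(i)}$. Hence
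\begin{equation}\label{eq:taylor}
\sum_{t,i}g_{t,i}(\pi)^j=\Gamma_j+j(j-1)\theta^2\rho^{j-2}M_{j-2}(\pi)+E_j(\pi),\qquad|E_j(\pi)|\le2^{-24w+o(w)}.
\end{equation}
The rational number $\Gamma_j$ includes the correction blocks, is independent of $\pi$, and is computable in time $\poly(N)$. Define
\[
\sigma_j=\begin{cases}\Gamma_j+j(j-1)\theta^2\rho^{j-2}s_{j-2},&2\le j\le2d+1,\\ \Gamma_j,&2d+2\le j\le K.\end{cases}
\]
Since $\rho2^d\le1$, the middle term of \eqref{eq:taylor} is always $o(1)$, and so is the term involving $s_{j-2}$. Thus $|\sigma_j|\le n/2+o(1)$. For $j\ge2d+2$, the middle term is at most
\begin{equation}\label{eq:tail}
K^2\theta^2\cdot n2^{2w}(\rho2^d)^{2d}=2^{-24w+o(w)} .
\end{equation}

To prove (i), let $\pi$ meet all $2d$ targets, and put $r_j=\sigma_j-\sum_{t,i} g_{t,i}(\pi)^j$. Then $r_1=0$, and \eqref{eq:taylor} and \eqref{eq:tail} give $|r_j|\le2^{-24w+o(w)}$ for all $j\le K$. Let $\nu_u=u/(2K)$ and $\Phi(z)=\prod_{u=1}^K(z-\nu_u)$. Let $\tilde\Phi$ be the monic real polynomial of degree $K$ whose roots have power sums $\sum_u\nu_u^j+r_j$ for $1\le j\le K$. By \eqref{eq:newton} with $L=K$,
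\[
\max_{[0,1]}|\tilde\Phi-\Phi|\le2^{-24w+o(w)},\qquad\text{whereas}\qquad|\Phi(\nu_u\pm\tau)|\ge\tau(4K)^{-K}=2^{-23w-o(w)} .
\]
So $\tilde\Phi$, like $\Phi$, changes sign on each of the $K$ disjoint intervals $[\nu_u-\tau,\nu_u+\tau]$. Obtain $h$ from $g(\pi)$ by replacing the entry $g_{T+u,1}=\nu_u$ with the root of $\tilde\Phi$ in the $u$-th interval, for every $u$. This adds exactly $r_j$ to the $j$-th power sum.

To prove (ii), note that its hypotheses give $|\sum_{t,i} g_{t,i}(\pi)^j-\sigma_j|\le(jn^3+1)\tau$ for $2\le j\le d+1$. By \eqref{eq:taylor},
\[
|M_{j-2}(\pi)-s_{j-2}|\le\frac{2^{-23w+o(w)}}{\theta^2\rho^d}=2^{-w+o(w)}<1 .
\]
The left side is an integer, so it is zero.
\end{proof}

\subsection{Hiding the Solution in a Cluster of Roots.}
We handle the two families together, using the following data.
\[
\begin{array}{l|c|c|c}
&(\lambda_1,\lambda_2,\lambda_3)&\mu=\lambda_1+\lambda_2+\lambda_3&\psi(z;\xi)\\\hline
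\text{capped case}&(0.1,\ 0.2,\ 0.7)&1&z-\xi\\
\text{SIIRV case}&(-0.4,\ 0.9,\ -0.5)&0&(z-\xi/2)^2+1
\end{array}
\]
In both cases the roots of $\psi(\cdot\,;\xi)$ sum to $\xi$. Set $\kappa=1/(100T')$ and $R=2^{-\lceil n/d\rceil}$, and let
\[
\xi_{t,i}=\lambda_1+\kappa t+R\alpha_{t,i},\qquad\xi'_{t,i}=\lambda_2-\kappa t+R\beta_{t,i},\qquad z_0=\lambda_3-R\tau .
\]
Compute $e_0,\dots,e_K$ from $\sigma_1,\dots,\sigma_K$ by Newton's identities, and define
\[
V(z)=\prod_{t,i}(z-\xi_{t,i})\,\psi(z;\xi'_{t,i}),\qquad G(z)=\sum_{j=0}^Ke_jR^j(z-z_0)^{n-j},\qquad F=VG .
\]
Since $|e_j|\le n^j$, all roots of $G$ lie within $2nR$ of $z_0$. If we write them as $z_0-R\tilde h$, then the $n$ complex numbers $\tilde h$ have power sums $\sigma_1,\dots,\sigma_K$. The polynomial $F$ is monic and rational, is computable in time $\poly(N)$, and has $\|F\|\le2^{O(n)}$. By the formula for $\sigma_1$, its roots sum to $n\mu-nR\tau$.

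In the capped case, call a polynomial \emph{admissible} if it is a product of $n$ monic cubics, each with roots in $[0,1]$ of sum at most $1$. In the SIIRV case, call it admissible if it has degree $4n$ and is a product of monic polynomials with nonnegative coefficients and degrees between $1$ and $7$. In either case the roots of each factor sum to at most $\mu$.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item[(i)] If the instance is fully solvable, then $\|F-F^*\|\le2^{-nd+O(n)}$ for some admissible $F^*$. In the SIIRV case the factors of $F^*$ are $n$ quartics.
\item[(ii)] If $\|F-\tilde F\|\le2^{-C_1n}$ for some admissible $\tilde F$, then the instance is half solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $\pi$ and $h$ from Lemma~\ref{lem:real}(i). Let $F^*$ be the product of the $n$ factors
\[
(z-\xi_{t,i})\ \psi(z;\xi'_{t,\pi_t(i)})\ (z-z_0+Rh_{t,i}).
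\]
The roots of such a factor sum to $\mu+R(g_{t,i}(\pi)-h_{t,i}-\tau)\le\mu$. In the capped case they lie in $[0,1]$, so $F^*$ is admissible. In the SIIRV case the factor has the form $(z^2-Uz+W)(z^2+Sz+Q)$, with $0<U\le S<1\le W$ and $0<Q<S$. Its coefficients
\[
1,\quad S-U,\quad W+Q-US,\quad WS-UQ,\quad WQ
\]
are therefore nonnegative. The first $K$ elementary symmetric functions of $h$ are $e_1,\dots,e_K$, so
\[
F^*-F=V(z)\sum_{j>K}e_j(h)R^j(z-z_0)^{n-j}.
\]
As $|e_j(h)|\le\binom nj$ and $K=d^2$, this has norm at most $2^{O(n)}R^K\le2^{-nd+O(n)}$.

We prove (ii) in three steps.

\smallskip
\noindent\emph{Locating the roots of $\tilde F$.}
Let $\zeta=R\tau/(2B)$, and note that $\zeta^B=2^{-o(n)}$. Let $\Omega_0$ be the open disc of radius $1/100$ about $z_0$. Let $\Omega$ be the union of $\Omega_0$ and the open discs of radius $\zeta$ about the roots of $V$. We claim that
\begin{equation}\label{eq:boundary}
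|F(z)|\ge2^{-O(n)}\qquad\text{for all }z\in\partial\Omega .
\end{equation}
The roots of $V$ form two horizontal rows in the capped case and three in the SIIRV case. Each row has $T'$ clusters, whose centers are equally spaced at distance $\kappa$ or $\kappa/2$. Each cluster has $B$ roots, all within $R$ of its center. The rows and $\Omega_0$ are at mutual distance at least $1/20$.

A point of $\partial\Omega_0$ is at distance at least $1/200$ from every root of $F$, which gives \eqref{eq:boundary} there. Any other $z\in\partial\Omega$ is adjacent to some cluster $t$. The roots in that cluster contribute at least $\zeta^B$ to $|F(z)|$. The other clusters in its row contribute at least
\[
\prod_{t'\ne t}\Big(\frac{\kappa|t-t'|}{4}\Big)^B=\Big(\frac{(t-1)!\,(T'-t)!}{(400T')^{T'-1}}\Big)^B\ge2^{-O(T'B)}=2^{-O(n)} .
\]
Every remaining root is at distance at least a positive constant. This proves \eqref{eq:boundary}.

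On $\partial\Omega$ we have $|z|\le2$. There $|F|$ and $|F'|$ are at most $2^{O(n)}$, while $|F-\tilde F|$ and $|F'-\tilde F'|$ are at most $2^{O(n)-C_1n}$. For large $C_1$, no convex combination of $F$ and $\tilde F$ vanishes on $\partial\Omega$. Hence $F$ and $\tilde F$ have equally many roots in each component of $\Omega$. Their degrees agree, so this accounts for all roots of $\tilde F$.

Each component other than $\Omega_0$ has diameter at most $2B\zeta=R\tau$. We can therefore assign the roots of $\tilde F$ outside $\Omega_0$ bijectively to the roots of $V$, moving each by at most $R\tau$. Write the $n$ roots in $\Omega_0$ as $z_0-Rh$, with $h$ complex for now. For $1\le j\le d+1$, the residue theorem gives
\begin{equation}\label{eq:contour}
\Big|\sum h^j-\sigma_j\Big|=\frac{R^{-j}}{2\pi}\left|\oint_{\partial\Omega_0}(z-z_0)^j\Big(\frac{\tilde F'}{\tilde F}-\frac{F'}{F}\Big)dz\right|\le2^{O(n)-C_1n}\le\tau .
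\end{equation}
Here we used $R^{-d-1}=2^{O(n)}$ and $\tau=2^{-o(n)}$, and again took $C_1$ large.

\smallskip
\noindent\emph{The shape of a factor.}
The roots of $\tilde F$ sum to at least $n\mu-nR\tau-2^{-C_1n}\ge n\mu-2nR\tau$. Each factor has root sum at most $\mu$. Moreover, either there are exactly $n$ factors or $\mu=0$. Consequently,
\begin{equation}\label{eq:tight}
\text{the root sum of every factor lies in }[\mu-2nR\tau,\ \mu].
\end{equation}
Consider a factor with $n_1$ roots assigned to the $\xi$'s, $n_2$ roots assigned to the $\psi$'s, and $n_3$ roots in $\Omega_0$. In the SIIRV case the roots of the second kind come in conjugate pairs, and $n_2$ counts pairs. The root sum is within $0.07+o(1)$ of $n_1\lambda_1+n_2\lambda_2+n_3\lambda_3$. This number is a multiple of $0.1$, so by \eqref{eq:tight} it equals $\mu$.

In the capped case we get $n_1+2n_2+7n_3=10$ and $n_1+n_2+n_3=3$. In the SIIRV case we get $4(n_2-n_1)=5(n_3-n_2)$, so $n_1=n_2-5m$ and $n_3=n_2+4m$ for an integer $m$. Since $n_2\le3$, nonnegativity forces $m=0$, and then the degree $4n_2$ lies between $1$ and $7$. In both cases $n_1=n_2=n_3=1$.

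In particular, each factor is a real polynomial with exactly one root in $\Omega_0$. That disc is symmetric about the real axis, so all the numbers $h$ are real. By \eqref{eq:contour} with $j=2$, each of them satisfies $h^2\le n+1$.

\smallskip
\noindent\emph{Reading off the matching.}
Label a factor by $(t,i)$ if its root of the first kind is assigned to $\xi_{t,i}$, and write its root in $\Omega_0$ as $z_0-Rh_{t,i}$. Suppose that its root of the second kind is assigned to a root of $\psi(\cdot\,;\xi'_{t',i'})$; in the SIIRV case, use the root in the upper half-plane. The map $(t,i)\mapsto(t',i')$ is a bijection. By \eqref{eq:tight},
\[
\Big|\frac{\kappa(t-t')}{R}+\alpha_{t,i}+\beta_{t',i'}-h_{t,i}\Big|\le(2n+4)\tau .
\]
Since $\kappa/R$ exceeds every fixed power of $n$, we must have $t'=t$. Thus $\pi_t(i)=i'$ defines a matching with $\|h-g(\pi)\|_\infty\le n^2\tau$. Together with \eqref{eq:contour}, this is the hypothesis of Lemma~\ref{lem:real}(ii).
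\end{proof}

\subsection{From Polynomials to Distributions.}
In the capped case, associate with a vector $\q$ on $\{0,\dots,3n\}$ the polynomial
\[
\Psi(\q)=\sum_s\q(s)(z-1)^sz^{3n-s}.
\]
If $\q$ is the PBD with parameters $p_i$, evaluating its generating function at $1-1/z$ shows that $\Psi(\q)=\prod_i(z-p_i)$. So $\Psi$ maps $\cT_n$ onto the admissible polynomials. The map $\Psi$ is linear, and its inverse sends $z^{3n-j}$ to the coefficient vector of $(1-z)^j$. Both maps therefore have $\ell_1$ operator norm at most $2^{3n}$. We set $\F=\Psi^{-1}(F)$. The entries of $\F$ sum to the leading coefficient of $F$, which is $1$.

In the SIIRV case, let $\Delta=\lfloor(k-1)/4\rfloor$, so that $4\Delta\le k-1\le7\Delta$. Every root of $F$ is at distance between $1$ and $2$ from the point $1$, and the real roots are negative. Hence $1\le F(1)\le16^n$. We let $\F$ be the coefficient vector of $F(z^\Delta)/F(1)$. Its entries also sum to $1$. The next lemma, proved in Appendix~\ref{ap:trim}, shows that extra summands and extra support do not help a hypothesis.

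\begin{lemma}\label{lem:trim}
There is an absolute constant $C_2$ such that the following holds in the SIIRV case. If $\q\in\cS_{n',k}$ for some $n'$, and $\|\q-\F\|_1\le\delta\le2^{-C_2n}$, then $\|F-\tilde F\|\le2^{C_2n}\delta$ for some admissible $\tilde F$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gap}}]
Choose $C$ sufficiently large in terms of $C_1$ and $C_2$. For each instance from Lemma~\ref{lem:moments}, compute $\F$. Replace its negative entries by zero and normalize, obtaining a distribution $\D$. Put $\D$ on the list if $\|\D-\F\|_1\le\eps$.

Suppose that the system is solvable, and take a fully solvable instance. The polynomial $F^*$ of Lemma~\ref{lem:poly}(i) gives a member $\p$ of $\cC_n$. In the capped case it is $\Psi^{-1}(F^*)$, and in the SIIRV case it has generating function $F^*(z^\Delta)/F^*(1)$. Since $nd=\Theta(NB^2/\ell)$,
\[
\|\p-\F\|_1\le2^{-nd+O(n)}\le2^{-3N}.
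\]
The negative entries of $\F$ then have total mass at most $2^{-3N}$, so $\|\D-\F\|_1\le2^{1-3N}\le\eps$. Thus $\D$ is listed, and $\dtv(\D,\p)\le2^{-2N}$.

Conversely, suppose that a listed $\D$ has $\dtv(\D,\q)\le2\eps$ for some $\q$ as in (ii). Then $\|\q-\F\|_1\le5\eps$. Applying $\Psi$ in the capped case, or Lemma~\ref{lem:trim} in the SIIRV case, gives an admissible polynomial within $2^{-C_1n}$ of $F$. By Lemma~\ref{lem:poly}(ii) the instance is half solvable. By Lemma~\ref{lem:moments} the system is solvable.
\end{proof}

\section{Proper Learning Lower Bound}\label{sec:lower}

Suppose that $\mathcal A$ properly learns $\cC_n$ to accuracy $2^{-Cn}$ in time $O(n^{\gamma n})$, where $C$ is the constant of Theorem~\ref{thm:gap}. We use it as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm} {\tt Solve-By-Learning}\\
Input: a sparse system.\\
Output: whether the system is solvable.
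\begin{enumerate}
\item Pad the system with zero rows and columns to size $N=2^{10\ell}$, with $\ell$ as small as Theorem~\ref{thm:gap} allows.
\item Compute the integer $n$ and the list of Theorem~\ref{thm:gap}. Set $\eps=2^{-Cn}$.
\item For each listed $\D$, run $\mathcal A$ on samples from $\D$, each generated to within total variation distance $2^{-2N}$. Stop the run if it exceeds its time bound.
\item Accept if some run outputs valid parameters of a hypothesis $\q$ with $\dtv(\q,\D)\le2\eps$. Otherwise reject.
\end{enumerate}}}
\medskip

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Padding increases the size by at most a constant factor. Since $n\log n=\Theta(N)$, each run takes $2^{O(\gamma N)}$ steps. For small $\gamma$ and large $N$, it therefore draws at most $2^N$ samples. Step~4 can be carried out in exact rational arithmetic, in time polynomial in $N$ and the length of the output. The total time is $2^{O(\gamma N)+O(N/\log N)}$.

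If the system is unsolvable, Theorem~\ref{thm:gap}(ii) shows that the algorithm rejects. For SIIRVs this holds however many summands the hypothesis lists.

If the system is solvable, some listed $\D$ is within $2^{-2N}$ of some $\p\in\cC_n$. In that run, the whole sequence of samples is within total variation distance $2^N\cdot2\cdot2^{-2N}$ of a sequence drawn from $\p$. With probability at least $9/10-2^{1-N}$, the output $\q$ is valid and has $\dtv(\q,\p)\le\eps$. Then $\dtv(\q,\D)\le2\eps$, and the algorithm accepts. For a sufficiently small $\gamma>0$, independent of $k$, this contradicts Fact~\ref{fact:eth}.

Given a tester instead, run it $N$ times on each listed $\D$. Accept if, for some $\D$, a majority of the runs accept. In the unsolvable case each run accepts with probability at most $1/10+2^{1-N}$. Each majority is then wrong with probability $2^{-\Omega(N)}$, and a union bound covers the $2^{o(N)}$ listed distributions. In the solvable case, each run on the distribution from Theorem~\ref{thm:gap}(i) accepts with probability at least $9/10-2^{1-N}$. We reach the same contradiction.
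\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

Under rETH, the running time $(1/\eps)^{\Theta(\log\log(1/\eps))}$ is optimal for properly learning capped PBDs, and $k$-SIIRVs with fixed $k\ge5$, when there are logarithmically many summands. A faster algorithm for plain PBDs must therefore use structure that both families lack.

Our SIIRV construction needs two real roots and a conjugate pair in each summand, so it says nothing about $k\le4$. Does the same bound hold for $k=4$? It also uses accuracy $2^{-\Theta(n)}$ to locate the visible roots. For which $n$ between $\log(1/\eps)$ and $\log^2(1/\eps)$ does $n^{\Theta(n)}$ remain the right complexity?

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section 1}\label{ap:standard}

\subsection{Proof of Fact~\ref{fact:eth}.}
By the sparsification lemma \cite{IPZ01}, rETH implies that, for some $\delta'>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{\delta'm})$. We apply a standard form of the reduction to one-in-three satisfiability \cite{Sch78}.

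Replace each variable by a chain $x_1+x_2=1$, $x_2+x_3=1,\dots$. Its odd members are copies of the variable, and its even members are copies of its negation. Replace each clause $l_1\vee l_2\vee l_3$ by
\[
\bar l_1+u_1+u_2=1,\qquad l_2+u_2+u_3=1,\qquad\bar l_3+u_3+u_4=1,
\]
using four new variables and a fresh copy of each literal. These equations can be satisfied by Boolean $u_1,\dots,u_4$ exactly when the clause holds. There are $O(m)$ variables and equations, and each variable occurs at most three times. Padding with zeros makes the matrix square.\qed

\subsection{Proof of Proposition~\ref{prop:upper}.}
We use Renegar's theorem \cite{Ren92}, in the form used in \cite{DKS16a}. Consider $r$ weak polynomial inequalities of degree at most $D$ in $\nu$ real unknowns, with $L$-bit rational coefficients. In time $\poly(L,(rD)^\nu,\log(1/\delta))$ one can decide feasibility and, if the system is feasible, find a point within $\delta$ of a solution.

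We may assume that $1/\eps$ is an integer. Let $s=O(n)$ be the size of the domain, and let $\hat\p$ be the empirical distribution of $40s/\eps^2$ samples. Then $\E\|\hat\p-\p\|_2^2\le\eps^2/(40s)$. With probability at least $9/10$ we thus have $\|\hat\p-\p\|_2^2\le\eps^2/(4s)$; assume that this holds.

Take the $O(n)$ parameters of $\q$ as unknowns. Impose the $O(n)$ linear constraints that define the family, together with the inequality $\|\q-\hat\p\|_2^2\le\eps^2/(4s)$, which has degree $O(n)$. This system is feasible if $\p$ is in the family. By Cauchy--Schwarz, every solution has $\dtv(\q,\p)\le\eps/2$. The system can be written out and solved in time $(2n)^{O(n)}\,\mathrm{polylog}(1/\eps)$.

The tester accepts exactly when the system is feasible. The learner approximates a solution to within $\delta$ and replaces negative parameters by zero. It then normalizes each summand, or rescales each triple that exceeds its cap. This changes the distribution by $O(n\delta)$, which is at most $\eps/2$ for a suitable $\delta=\Theta(\eps/n)$.\qed

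\section{Omitted Proof from Section 2}\label{ap:trim}

\subsection{Proof of Lemma~\ref{lem:trim}.}
Let $X=(X_1,\dots,X_{n'})$ be the summands of $\q$, and let $S$ be their sum. Put $M=4\Delta n$ and $q_0=16^{-n}/2$. The vector $\F$ is supported on $M-\Delta\Z_{\ge0}$, and $\F(M)=1/F(1)\ge2q_0$. For large $C_2$ we therefore have
\[
\Pr[S=M]\ge q_0,\qquad\Pr[S\notin M-\Delta\Z_{\ge0}]\le\delta .
\]

We first find a single likely outcome with sum $M$. Let $X'$ be an independent copy of $X$, with sum $S'$, and let $\mathcal E$ be the event that $S=S'=M$ and $X\ne X'$. Exchange $X_i$ and $X'_i$ with probability $1/2$, independently for each $i$. This preserves the joint law. On $\mathcal E$, the new sums are $M+Z$ and $M-Z$, where $Z\ne0$ with probability at least $1/2$. In that case one of the sums exceeds $M$. Hence $\Pr[\mathcal E]/2\le2\delta$, and
\[
\sum_{x:\ \sum_ix_i=M}\Pr[X=x]^2\ \ge\ q_0^2-4\delta\ \ge\ q_0^2/2 .
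\]
So some $x$ with $\sum_ix_i=M$ has $\Pr[X=x]\ge q_0^2/2$.

Let $\eta_i=\Pr[X_i\notin x_i-\Delta\Z_{\ge0}]$. Consider the event that $X_i\notin x_i-\Delta\Z_{\ge0}$ while all other coordinates agree with $x$. It has probability at least $\eta_iq_0^2/2$, and it implies $S\notin M-\Delta\Z_{\ge0}$. These events are disjoint for different $i$, so $\sum_i\eta_i\le2\delta/q_0^2$. Now condition each $X_i$ to lie in $x_i-\Delta\Z_{\ge0}$. The summands remain independent, and the law of $S$ changes by at most $4\delta/q_0^2$ in $\ell_1$ norm.

The conditioned $X_i$ has generating function $z^{x_i\bmod\Delta}f_i(z^\Delta)$. Here $f_i$ has nonnegative coefficients and degree exactly $\lfloor x_i/\Delta\rfloor\le7$. Since $\Delta$ divides $M$, we have $\sum_i(x_i\bmod\Delta)=\Delta m$ for an integer $m\ge0$. The conditioned sum thus has generating function $f(z^\Delta)$, where $f=z^m\prod_if_i$ has degree exactly $4n$ and
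\[
\|f-F/F(1)\|\le\delta+4\delta/q_0^2=2^{O(n)}\delta .
\]
In particular, the leading coefficient of $f$ is within $2^{O(n)}\delta$ of $1/F(1)$, and so it is at least $q_0$. Dividing $f$ by this coefficient gives a monic polynomial $\tilde F$. It is admissible, because $z^m$ splits into $m$ linear factors and constant factors can be dropped. Finally, $\|F\|\le2^{O(n)}$ gives $\|\tilde F-F\|\le2^{O(n)}\delta$. The implied constants do not depend on $C_2$, $k$ or $n'$, so the lemma holds for large $C_2$.\qed

\end{document}
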